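# Convoys in Distance-Constrained Unlabeled Multi-Agent Pathfinding

Claude

*Autonomous unpublished manuscript*

## Abstract

In *Distance-$r$ Independent Unlabeled Multi-Agent Pathfinding*, $n$ identical agents move on a graph and must stay more than $r$ apart. We ask whether this constraint can also bind agents together while they travel. For every $r\ge2$ it can, even on graphs of bounded degree. The bound agents form a *convoy* that simulates a Turing machine, with the agents as its work tape and the map as its input.

This has two consequences. *(i)* The black-hole reduction proposed for the problem can change the answer for every $r\ge2$. *(ii)* For every $r\ge2$ and every sufficiently large constant maximum degree $\Delta$, there is no kernel polynomial in $n$ unless $\mathsf{PSPACE}\subseteq\mathsf{NP}/\mathrm{poly}$. There is none of size $2^{o(n)}$ if linear space requires nondeterministic circuits of exponential size. Both lower bounds also hold on three-dimensional grid maps, for one fixed radius. We complement them with an algorithm that runs in time $\Delta^{O(rn)}|V|\log|V|$, which shows that kernels of exponential size exist.

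## 1 Introduction

*Multi-Agent Pathfinding* (MAPF) asks for collision-free routes for a team of agents. Its unlabeled version, where any agent may take any target, is solvable by network flow (Yu and LaValle 2012). To account for robot size and safety margins, Suzuki, Tamura, and Okumura (2026) introduced *Distance-$r$ Independent Unlabeled MAPF* ($r$IUMAPF), in which agents must keep a pairwise distance greater than $r$. Feasibility is then PSPACE-complete already for $r=1$ (Křišťan and Svoboda 2024).

A map is often much larger than the team, so one would like to shrink it before planning. Suzuki et al. replace every sufficiently deep empty region by a *black hole*, a vertex that holds any number of agents. For $r=1$ they prove that this preserves feasibility. It leaves $\Delta^{O(n)}n$ vertices on graphs of maximum degree $\Delta$, and $O(n^3)$ vertices on planar grid maps. They state that the argument extends to every $r$ and gives a kernel of size $\Delta^{O(rn)}n$.

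The reduction relies on the idea that agents who get far into an empty region can be separated and parked one by one. This is plausible, because the constraint only pushes agents apart. We ask whether it is true:

> Can the distance constraint bind a group of agents, so that the group can travel arbitrarily far but can never split up?

We show that it can for every $r\ge2$, and that such groups are an obstacle to every method of compression.

*(i)* We construct *convoys* of any number of agents on graphs of bounded degree. A convoy of two agents already shows that the black-hole reduction is unsafe for every $r\ge2$ (Theorem 1).

*(ii)* Our main result is that a convoy of $O(s)$ agents can run any computation that uses space $s$, on an input of arbitrary length (Theorem 2). This holds for every $r\ge2$ once the degree bound is a large enough constant, and on three-dimensional grids for one fixed $r$. In these settings we exclude polynomial kernels, polynomial Turing kernels, and kernels of size $2^{o(n)}$, each under a complexity assumption (Theorem 3).

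*(iii)* We recover the kernel bound $\Delta^{O(rn)}$ by a different argument (Theorem 4). In the bounded-degree setting, its exponent matches the conditional lower bound up to a constant factor.

After the definitions and related work, we present these three parts in order. Proofs are deferred to the appendix.

## 2 Preliminaries

**Notation.** Graphs are finite, simple, and undirected. We write $\mathrm{dist}$ for the shortest-path distance, $N_r[X]$ for the set of vertices within distance $r$ of $X$, and $[i,j]$ for $\{i,\dots,j\}$. A *3D grid graph* is a finite induced subgraph of the grid $\mathbb Z^3$. Logarithms have base 2.

**Problem Definition.** A *configuration* $\mathcal Q$ places each agent $i\in[1,n]$ on a vertex $\mathcal Q[i]$. It is *distance-$r$ independent* if any two agents are at distance more than $r$. An instance of $r$IUMAPF consists of a connected graph $G=(V,E)$ and distance-$r$ independent sets $S,T$ of size $n$.

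A *plan* is a sequence $[\mathcal Q_0,\dots,\mathcal Q_\ell]$ of distance-$r$ independent configurations in which each agent waits or crosses one edge per step, and $\mathcal Q_0=S$ and $\mathcal Q_\ell=T$ as sets. Its *makespan* is $\ell$. It is *sequential* if at most one agent moves per step. The problem is to decide whether a plan exists.

**Compression.** A *compression of size $f(n)$* is a polynomial-time reduction to some language that outputs at most $f(n)$ bits on instances with $n$ agents. Kernelizations are a special case, whether or not their output contains black holes. A *polynomial Turing kernel* decides the problem in polynomial time using oracle queries of size $n^{O(1)}$.

Replacing a vertex set $C$ by a *black hole* means contracting it to one vertex $b$. Agents on $b$ are exempt from the distance constraint, and distances between the other agents are measured in $G-C$.

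**Complexity assumptions.** Besides $\mathsf{PSPACE}\not\subseteq\mathsf{NP}/\mathrm{poly}$, we use its exponential form.

> **(H)** There are $\delta>0$ and a language $L$ decidable in deterministic linear space such that, for infinitely many $s$, every nondeterministic circuit for $L\cap\{0,1\}^s$ has size at least $2^{\delta s}$.

Assumptions of this type are used in derandomization (Miltersen and Vinodchandran 2005). The *Exponential Time Hypothesis* (ETH) states that, for some $\delta>0$, 3-SAT with $k$ variables cannot be solved in time $2^{\delta k}$ times a polynomial (Impagliazzo and Paturi 2001). Hermelin et al. (2015) show that CNF-SAT parameterized by the number of variables is WK[1]-hard under polynomial parameter transformations. They conjecture that no WK[1]-hard problem has a polynomial Turing kernel.

## 3 Related work

**Kernels for Reconfiguration.** Black holes were introduced for *Token Sliding*, the sequential version of $1$IUMAPF, by Bartier, Bousquet, and Mouawad (2023). Their adaptation by Suzuki, Tamura, and Okumura (2026) is the closest work to ours.

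When tokens may jump, much smaller kernels are known. For $r=1$ they are linear on planar graphs (Bousquet and Cranston 2025) and on graphs of bounded treewidth (Bousquet, De Meyer, and Pierron 2026). For every fixed $r$ they are polynomial on nowhere dense classes, including graphs of bounded degree (Siebertz 2018). Our lower bounds also hold for sequential plans, so Siebertz's theorem has no analogue for sliding with $r\ge2$ unless $\mathsf{PSPACE}\subseteq\mathsf{NP}/\mathrm{poly}$. We know of no earlier superpolynomial kernel lower bound for distance-$r$ sliding on graphs of bounded degree.

**Hardness Constructions.** Hoang (2022) proved that sliding distance-$r$ independent sets is PSPACE-complete, even on planar subcubic graphs. Some of his other reductions use large cliques to make connecting paths unusable. Our construction for $r=2$ is a local, bounded-degree version of that idea.

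Our encoding of computations by single-letter changes follows Wrochna (2018). It also uses the observation that deterministic computations remain correct when steps may be reversed (Lewis and Papadimitriou 1982). The new ingredient is that the whole word travels through the map, so the number of agents does not depend on the length of the input.

**Motion in Contact.** Hopcroft and Wilfong (1986) used a topological argument to replace free motions by motions in which objects stay in contact. Aronov et al. (1999) used contacts to reduce the degrees of freedom of two or three robots. Section 6 proves a discrete statement in this spirit. It works in the coordination space of O'Donnell and Lozano-Pérez (1989), with the simplicial arguments of Kuhn (1960) and Eaves (1972).

## 4 Convoys

**Concept.** We give each agent its own track. Two tracks interact only if short paths join them, and an agent could use such a path to escape. We prevent this by keeping consecutive agents at distance exactly $r+1$. Any step off a track will bring an agent within distance $r$ of its neighbor, whatever the neighbor does in that step.

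**Chain systems.** A *chain system* of length $n\ge2$ consists of the following.

1. Disjoint graphs $\Sigma_1,\dots,\Sigma_n$, whose vertices are *letters* and whose edges are *moves*.
2. For each $i<n$, a set of *compatible* pairs in $V(\Sigma_i)\times V(\Sigma_{i+1})$.
3. An integer *level* for each letter. Letters that are compatible or joined by a move differ in level by at most one.

The *width* is the largest number of letters of one $\Sigma_i$ on one level. A word $a_1\cdots a_n$ with $a_i\in V(\Sigma_i)$ is *valid* if consecutive letters are compatible. We write $u\leftrightarrow v$ if $u$ can be turned into $v$ through valid words, by changing one letter at a time along a move.

**Construction.** Take a chain system of width at most $w$, and put $D=72w^2$. Fix $r\ge2$ and $\Delta\ge4$ with $D\le\Delta^{r/8}$.

*Tracks.* For each letter $a$ of $\Sigma_i$, create a path on $3w$ vertices, the *copies* of $a$. For each move $ab$, create a vertex adjacent to one copy of $a$ and one copy of $b$, using each copy at most once. This gives the *track* $H_i$, which has maximum degree at most 3. Let $\Lambda(p)=\{a\}$ if $p$ is a copy of $a$, and $\Lambda(p)=\{a,b\}$ if $p$ is the vertex of the move $ab$.

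Vertices $p\in H_i$ and $q\in H_{i+1}$ are *linked* if some pair in $\Lambda(p)\times\Lambda(q)$ is compatible. A linked pair is *good* if all these pairs are compatible, and *bad* otherwise. Every track vertex is linked to at most $2\cdot2\cdot3w\cdot6w=D$ others. The factors count its letters, the two sides, the compatible letters on one side, and the track vertices per letter.

*Connectors for $r=2$.* Join every bad pair by a new path of length 2, and every good pair by a new path of length 3. Then, for every linked pair $p,q$, make each new neighbor of $p$ adjacent to each new neighbor of $q$ other than itself.

*Connectors for $r\ge3$.* Let $d=\lfloor(r-3)/2\rfloor$. Give each track vertex $p$ one new neighbor $\hat p$, which is the root of a complete $(\Delta-1)$-ary tree of depth $d$. For every linked pair $p,q$, join a leaf of the tree of $p$ to a leaf of the tree of $q$ by a new path, called a *bridge*. Its length is $r-2-2d$ if the pair is bad and $r-1-2d$ if it is good. Use each leaf at most $\Delta-1$ times, which is possible because $(\Delta-1)^{d+1}\ge(\Delta^{1/2})^{r/4}\ge D$.

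*Starts and targets.* Given valid words $u$ and $v$, let $S$ contain one copy of each $u_i$, and let $T$ contain one copy of each $v_i$.

**Lemma 1.** *The resulting graph $G$ has maximum degree at most $\Delta$. If $u\leftrightarrow v$, there is a sequential plan from $S$ to $T$. Conversely, if there is any plan from $S$ to $T$, then $u\leftrightarrow v$.*

The proof shows that consecutive agents always occupy a good pair. They therefore stay at distance exactly $r+1$, however many levels they cross.

The construction is local in the following sense. Give $p\in H_i$ the *cell* $(i,j)\in\mathbb Z^2$, where $j$ is the level of a letter in $\Lambda(p)$. Give each other vertex the cell of a track vertex for which it was created.

**Observation 1.** *The number of vertices per cell, and the distance between the cells of adjacent vertices, are bounded in terms of $r$, $\Delta$, and $w$.*

Now let a convoy of two agents meet an obstruction that it cannot pass, far from both $S$ and $T$. A black hole erases the obstruction.

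**Theorem 1.** *There is a constant $\Delta_0$ with the following property. For all $r\ge2$ and $\rho,k\ge0$, there is a NO-instance $(G,S,T)$ of $r$IUMAPF with two agents and maximum degree at most $\Delta_0$, together with a component $C$ of $G-N_\rho[S\cup T]$, such that:*

1. *$C$ contains a vertex at distance at least $k$ from $S\cup T$;*
2. *replacing $C$ by a black hole gives a YES-instance.*

Thus the distance-$r$ version of Reduction rule 2 of Suzuki et al. is unsafe. Neither a larger depth threshold $k$ nor a wider margin $\rho$ repairs it. Their results for $r=1$ are not affected, and the theorem makes no claim about the planar grid maps in their experiments.

## 5 Lower Bounds on Compression

### 5.1 A convoy as a Turing machine

By a *machine* we mean a deterministic Turing machine with one work tape and a two-way read-only input tape over a fixed alphabet. Each position of a word stores a cell of the work tape, and the levels store the position of the input head. When that head moves, the whole word moves by one level.

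**Lemma 2.** *For every machine $M$ there is a constant $w$ with the following property. Suppose that $M$ uses at most $m\ge2$ work cells on input $x$. In time polynomial in $|x|+m$, one can build a chain system of length $m$ and width at most $w$, with $|x|+2$ levels, and valid words $u,v$ such that $u\leftrightarrow v$ if and only if $M$ accepts $x$.*

Two further lemmas transfer the construction to grids. For even $\lambda$, let $G_\lambda$ be obtained from $G$ by replacing every edge with a path of length $\lambda$.

**Lemma 3.** *Let $S,T\subseteq V(G)$ and $r'=\lambda(r+1)-1$. A sequential plan in $G$ for radius $r$ yields a sequential plan in $G_\lambda$ for radius $r'$. Any plan in $G_\lambda$ for radius $r'$ yields a plan in $G$ for radius $r$.*

**Lemma 4.** *For every $B$ there is an even $\lambda$ with the following property. Let $G$ have maximum degree at most 4. Suppose that its vertices are assigned cells in $\mathbb Z^2$, with at most $B$ vertices per cell and with the cells of adjacent vertices at distance at most $B$. Then $G_\lambda$ can be embedded in polynomial time as an induced subgraph of $\mathbb Z^2\times[0,\lambda]$.*

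Combining the lemmas, and packing $\Theta(r\log\Delta)$ work cells into each agent, gives our main result. It concerns two settings, defined by absolute constants $K$ and $r^*$.

* **(A)** $r\ge2$ and $\Delta\ge4$ are fixed with $\Delta^r\ge K$, and the graphs have maximum degree at most $\Delta$.
* **(B)** $r=r^*$, and the graphs are 3D grid graphs.

**Theorem 2.** *There are constants $K$ and $r^*$ such that every machine $M$ has a constant $C$ with the following property. Suppose that $M$ uses at most $s\ge1$ work cells on a nonempty input $x$. In either setting, one can build in time polynomial in $|x|+s$ an instance of $r$IUMAPF with $O(s|x|)$ vertices. It has a sequential plan if $M$ accepts $x$, and no plan otherwise. Its number of agents satisfies*
$$n\le 2+\frac{Cs}{r\log\Delta}\quad\text{in setting (A)},\qquad n\le Cs\quad\text{in setting (B)}.$$

### 5.2 Consequences

Since $n$ does not depend on $|x|$, one small convoy can check exponentially many instances of a hard problem in turn.

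**Theorem 3.** *Consider $r$IUMAPF parameterized by $n$.*

1. *In settings (A) and (B), it has no compression of polynomial size unless $\mathsf{PSPACE}\subseteq\mathsf{NP}/\mathrm{poly}$.*
2. *Assume (H). In settings (A) and (B), it has no compression of size $2^{o(n)}$. Moreover, there is $\gamma>0$ such that in setting (A), for every $c\ge1$, no compression has both running time $O(|V|^c)$ and size $O(\Delta^{\gamma rn/c})$.*
3. *In settings (A) and (B), it is WK[1]-hard. Hence it has no polynomial Turing kernel under the conjecture of Hermelin et al.*
4. *Assume ETH. There is $\gamma>0$ such that in setting (A) it cannot be solved in time $\Delta^{\gamma rn}|V|^{O(1)}$.*

*The constants $\gamma$ do not depend on $r$, $\Delta$, or $c$. All four statements also hold if only sequential plans are allowed.*

For $r=1$, the count behind the grid kernel of Suzuki et al. gives $O(n^4)$ vertices on 3D grid graphs. On that class, polynomial compression is therefore possible for radius 1, and impossible for radius $r^*$ unless $\mathsf{PSPACE}\subseteq\mathsf{NP}/\mathrm{poly}$.

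## 6 Search Algorithm

Theorem 1 leaves the claimed kernel for $r\ge2$ without a proof. A search might even have to follow many convoys at unrelated places, which would mean $|V|^{\Omega(n)}$ configurations. We show that it is enough to follow one.

For a configuration $\mathcal Q$, form an auxiliary graph on $\mathcal Q\cup S\cup T$ by joining vertices at distance at most $r+2$. A component of this graph is a *remote cluster* if it contains no vertex of $S\cup T$.

**Lemma 5.** *Every YES-instance has a plan in which each configuration has at most one remote cluster.*

The idea is to let each agent replay its part of a given plan on its own clock, which may run forward or backward. The clocks have upper limits, which we raise one at a time. A parity argument gives a motion in which every agent is close to its limit or close to an agent with an earlier clock.

**Algorithm.** Run breadth-first search from $S$ over the distance-$r$ independent sets of size $n$ that have at most one remote cluster. Accept if $T$ is reached.

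**Theorem 4.** *Let $r\ge1$ and $\Delta\ge3$. On graphs of maximum degree at most $\Delta$, $r$IUMAPF can be solved in time $\Delta^{O(rn)}|V|\log|V|$, and every YES-instance has a plan of makespan $\Delta^{O(rn)}|V|$. For fixed $r$ and $c\ge2$, a kernel with $\Delta^{O(rn/c)}+O(r)$ vertices can be computed in time $O(|V|^c)$.*

In setting (A), the exponent in the kernel size is thus optimal up to a constant factor under (H). So is the exponent $rn$ in the running time under ETH.

## 7 Conclusion

For $r\ge2$, the distance constraint can bind anonymous agents into a group that carries a computation across the map. This breaks the black-hole reduction. Under the stated assumptions, it also forces exponential kernels on graphs of sufficiently large constant degree, and on 3D grids for one fixed radius. We have not optimized the constants $K$ and $r^*$.

Our connectors cross one another, so the construction does not apply to planar maps. We leave open whether convoys exist on two-dimensional grids, and whether $r$IUMAPF has a polynomial kernel there for every fixed $r$.

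# Appendix

## A Omitted proofs in Section 4

### Proof of Lemma 1

*Degrees.* For $r=2$, a track vertex has degree at most $3+D$, and any other vertex has degree at most $2+2D^2$. Both are at most $D^4\le\Delta$. For $r\ge3$, a track vertex has degree at most 4, and any other vertex has degree at most $\Delta$.

*Distances.* An *exit* of a track vertex is a neighbor that lies on no track. We claim:

* **(P1)** Vertices of different tracks are within distance $r$ if and only if they form a bad pair.
* **(P2)** If $p$ and $q$ are linked, every exit of $p$ is within distance $r$ of $q$ and of every exit of $q$.

Let $r=2$. No edge joins two tracks, and vertices of different tracks have a common neighbor exactly when they form a bad pair. This gives (P1). If $p$ and $q$ are linked, then $q$ has an exit, and every exit of $p$ is equal or adjacent to every exit of $q$. This gives (P2).

Let $r\ge3$. A linked pair $p,q$ is joined through $\hat p$ and $\hat q$ by a path of length $r$ if it is bad, and of length $r+1$ if it is good. Since $\hat p$ and $\hat q$ are the only exits, this gives (P2) and one direction of (P1).

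For the other direction, any path between different tracks contains a subpath with its ends on different tracks and no inner vertex on a track. This subpath uses $d+1$ edges to reach a leaf of the first tree, crosses at least one bridge, and uses $d+1$ edges from a leaf of the last tree. Every bridge has length at least $r-2-2d\ge1$. So the subpath has length at least $r$, with equality only if it crosses a single bridge and that bridge belongs to a bad pair. A path of length at most $r$ must equal this subpath, which proves (P1).

*From words to plans.* Keep the agents on copies of the current letters. To change letter $i$ from $a$ to $b$, let agent $i$ walk through the copies of $a$ and the vertex of the move $ab$ to a copy of $b$, while the others wait. Both words are valid, so consecutive agents always form good pairs. By (P1), all configurations are distance-$r$ independent. At the end, each agent in turn walks to its prescribed copy.

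*Agents stay on their tracks.* Take any plan, where agent $i$ starts on $H_i$. We show by induction that agent $i$ is always on $H_i$, and that consecutive agents always form good pairs. This holds initially. Note that $\Lambda(p)\cap\Lambda(p')\ne\emptyset$ whenever the track vertices $p,p'$ are equal or adjacent.

Consider a step in which two consecutive agents go from a good pair $p,q$ to $p',q'$. Suppose that $p'$ is an exit of $p$. If $q'$ is an exit of $q$, then (P2) gives $\mathrm{dist}(p',q')\le r$. If $q'$ is on its track, then $\Lambda(q')$ meets $\Lambda(q)$. So $p$ and $q'$ are linked, and (P2) again gives $\mathrm{dist}(p',q')\le r$. Both cases are impossible.

Since $n\ge2$, every agent has a consecutive agent, and hence no agent leaves its track. Now $\Lambda(p')$ meets $\Lambda(p)$ and $\Lambda(q')$ meets $\Lambda(q)$, so $p'$ and $q'$ are linked. By (P1), they form a good pair.

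*From plans to words.* Let $a_i(k)$ be the letter of the last copy that agent $i$ has visited up to step $k$. Then $a_i(k)$ and $a_i(k+1)$ both lie in $\Lambda(\mathcal Q_k[i])$, and they are equal or joined by a move. Consecutive agents form good pairs in $\mathcal Q_k$, so every word whose $i$-th letter is $a_i(k)$ or $a_i(k+1)$ is valid. The letters can therefore be updated one at a time. The first word is $u$ and the last is $v$. ∎

### Proof of Theorem 1

Let $\Sigma_1$ and $\Sigma_2$ be paths on the letters $0,\dots,4m$, where letter $j$ has level $j$. Declare $(j,j')$ compatible if $|j-j'|\le1$ and $(j,j')\ne(2m,2m)$. The width is 1, so the construction applies with $\Delta_0=72^4$ for every $r\ge2$. It gives a connected graph.

Take $u=(0,0)$ and $v=(4m,4m)$. A move changes $j+j'$ by one, and no valid word has $j+j'=4m$. By Lemma 1, we obtain a NO-instance.

Let $W$ consist of the copies of the letters $m,\dots,3m$ in both tracks, the move vertices between them, and one connecting path between copies of $m$ in the two tracks. Then $W$ is connected. By Observation 1, its distance from $S\cup T$ tends to infinity with $m$. For large $m$, it lies in one component $C$ of $G-N_\rho[S\cup T]$, and the first property holds.

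We have $u\leftrightarrow(m,m)$ and $v\leftrightarrow(3m,3m)$. By Lemma 1, both agents can move from $S$ into $C$, and both can move from $T$ into $C$. In these two sequences, replace every position in $C$ by the black hole $b$. Deleting $C$ does not decrease distances, so the sequences remain legal. Both end with the two agents on $b$. The first sequence followed by the reverse of the second is a plan. ∎

## B Omitted proofs in Section 5

### Proof of Lemma 2

*A one-tape machine.* We define a deterministic machine $M_x$ with a single tape of $m$ cells, whose head moves in every step. A cell holds a work symbol of $M$, flags for the two tape ends and for the work head of $M$, and a level in $[0,|x|+1]$. Between simulated steps, all levels equal the position of the input head of $M$.

The transition table of $M_x$ contains $x$, so the level of the scanned cell determines the current input symbol. To simulate a step, $M_x$ updates the work symbol and the head flag. It then sweeps over the tape, adds the displacement of the input head to every level, and returns to the flag. If $M$ accepts, then $M_x$ erases the work symbols and the head flag, lowers all levels to 0 by one per sweep, and halts on the first cell in a special state.

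The number of states and the number of cell contents per level depend only on $M$. Any two successive configurations of the run together use at most two levels, and these are consecutive.

Write configurations as words of length $m$, attaching the state to the scanned cell. Let $u$ be the initial configuration and $v$ the accepting one. Each step applies a rule $ab\to cd$ to two adjacent letters. Keep only the rules in which the levels of $b,c,d$ are within one of the level of $a$. The run uses only such rules, and boundedly many have a given level of $a$.

*The chain system.* Each $\Sigma_i$ contains all the letters above. For each rule $e\colon ab\to cd$, add letters $e_1,e_2,e_3$ on the level of $a$, and add the moves
$$ae_1,\quad e_1e_3,\quad e_3c,\quad be_2,\quad e_2d.$$
Omit $e_2$ from $\Sigma_1$, and omit $e_1,e_3$ from $\Sigma_m$. A pair $(y,z)$ is compatible if its levels differ by at most one and, for every rule $e\colon ab\to cd$,
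$$y=e_1\Rightarrow z\in\{b,e_2\},\qquad y=e_3\Rightarrow z\in\{e_2,d\},\qquad z=e_2\Rightarrow y\in\{e_1,e_3\}.$$
The width depends only on $M$.

*Completeness.* If $M$ accepts, replace each step of the run by
$$ab,\quad e_1b,\quad e_1e_2,\quad e_3e_2,\quad e_3d,\quad cd.$$
All these words are valid, so $u\leftrightarrow v$.

*Soundness.* Decode a valid word by replacing $e_1$ with $a$ and $e_3$ with $c$. Replace $e_2$ with $b$ if it follows $e_1$, and with $d$ if it follows $e_3$. Consider a move between valid words.

* For a move $ae_1$ or $e_3c$, the next letter is not of the form $f_2$. The decoding does not change.
* For a move $be_2$, the previous letter is $e_1$, or it is $e_3$ and $b=d$. The decoding does not change. The move $e_2d$ is symmetric.
* For a move $e_1e_3$, the next letter is $e_2$, or it is $b=d$. The decoding changes between $ab$ and $cd$.

Hence $u\leftrightarrow v$ implies that $u$ and $v$ are joined by forward and backward steps of $M_x$. Since $M_x$ is deterministic and $v$ has no successor, the set of configurations whose run reaches $v$ is closed under both kinds of steps. It therefore contains $u$, and $M$ accepts $x$. ∎

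### Proof of Lemma 3

Distances between original vertices are multiplied by $\lambda$. Suppose that a sequential plan moves an agent along an edge $pp'$. Both ends are at distance at least $r+1$ from every waiting agent. In $G_\lambda$, the whole subdivided edge is then at distance at least $\lambda(r+1)$ from those agents, so the agent can cross it.

Conversely, take a plan in $G_\lambda$ and project each agent to its nearest original vertex. An agent at the midpoint of a subdivided edge keeps its previous projection. Successive projections of an agent are equal or adjacent in $G$.

Consider two agents at some step. If both are at midpoints, their projections have not changed, and these are more than $r$ apart by induction. Otherwise, their distances to their projections $p,q$ sum to at most $\lambda-1$. Then
$$\lambda(r+1)\le\lambda\,\mathrm{dist}_G(p,q)+\lambda-1,$$
so $\mathrm{dist}_G(p,q)>r$. ∎

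### Proof of Lemma 4

Number the vertices in each cell from 0. If $v$ is vertex $j$ of cell $(x,y)$, place it at $P_v=(10(Bx+j),10y,0)$. Give the edges at $v$ distinct horizontal unit vectors. Call the horizontal grid lines with $x\equiv5$ or $y\equiv5\pmod{10}$ *streets*.

Let $e=uv$ have vector $d$ at $u$ and vector $d'$ at $v$. Choose a shortest path along the streets from $P_u+5d$ to $P_v+5d'$. These paths have bounded length, so each meets boundedly many others. Greedy coloring gives heights $h(e)\in[1,h_0]$ that differ whenever two paths meet, where $h_0$ depends only on $B$. Route $e$ as follows.

1. Step from $P_u$ to $P_u+d$, and climb to a height $h'(e)>h_0$.
2. Take one step in direction $d$, and descend to height $h(e)$.
3. At that height, take three steps in direction $d$, follow the street path, and take four steps in direction $-d'$.
4. Descend to $P_v+d'$, and step to $P_v$.

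For $j\in[1,4]$, the columns over $P_u+jd$ and $P_v+jd'$ are used only by $e$. Street paths that meet are used at different heights. Hence the routes are internally disjoint paths.

Each route has even length, because its ends have even coordinates. Raising $h'(e)$ by one adds two to the length. We can therefore give all routes the same length $\lambda/2$, depending only on $B$.

Finally, double all coordinates and insert the midpoints of the grid edges in use. The resulting copy of $G_\lambda$ is induced. Indeed, of two adjacent points, one is a midpoint and the other has only even coordinates, so it is an end of that midpoint's edge. All heights are at most $\lambda$. ∎

### Proof of Theorem 2

A universal machine can copy the code of $M$ to its work tape and then simulate $M$, using space larger by a factor that depends only on $M$. It therefore suffices to treat one fixed universal machine. Let $w$ be its constant from Lemma 2, and put $K=(2592w^2)^8$.

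*Setting (A).* Let $g=\lfloor r\log\Delta/\log K\rfloor\ge1$ and $n=\lceil s/g\rceil+1$. Then
$$2\le n\le2+\frac{2s\log K}{r\log\Delta}.$$
Apply Lemma 2 with $m=gn$, and cut the words into $n$ blocks of length $g$.

Form a chain system whose letters are the internally valid blocks. A move changes one letter of a block along an original move. Two consecutive blocks are compatible if their adjacent letters are. A block whose first letter has level $j$ receives level $\lfloor j/g\rfloor$. The first letters of compatible blocks differ in level by at most $g$, so the level condition holds.

Valid words and moves correspond exactly to the original ones. The new width is at most $gw(3w)^{g-1}\le(6w)^g$, and
$$72(6w)^{2g}\le K^{g/8}\le\Delta^{r/8}.$$
So Lemma 1 applies. There are $O(s|x|)$ cells, and hence $O(s|x|)$ vertices.

*Setting (B).* Fix $r_0\ge3$ with $72w^2\le4^{r_0/8}$. Apply Lemma 2 with $m=s+1$, and Lemma 1 with radius $r_0$ and $\Delta=4$. By Observation 1, Lemma 4 applies with an absolute constant $\lambda$. By Lemma 3, $G_\lambda$ is the required instance for $r^*=\lambda(r_0+1)-1$.

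*Connectivity.* The constructed graph may be disconnected. Consecutive start vertices are linked, so $S$ lies in one component. If that component contains $T$, discard the others. Otherwise there is no plan, and we output the following *fixed NO-instance* for the radius $r$ in question.

Take a T-shaped tree with legs of lengths $r$, $r$, and $r+1$. The starts are the ends of the short legs. The targets are the center and the end of the long leg. There is no plan, because an agent that reaches the center first is within distance $r$ of the other agent. ∎

### Proof of Theorem 3

*Statements 1 and 2.* We use the covering argument of Fortnow and Santhanam (2011). Suppose that there is a compression with running time $O(|V|^c)$ and size $f(n)$. We may take $f$ to be integer-valued and nondecreasing.

Let $L$ be decidable in linear space. Let $M$ read a list $x_1,\dots,x_t$ of strings of length $s$, test them in turn, and accept if all belong to $L$. It uses $O(s)$ work cells for every $t$. Theorem 2 therefore gives instances with at most $n_s$ agents, where $n_s=O(s)$ does not depend on $t$. In setting (A), we have $n_s\le2+C's/(r\log\Delta)$, where $C'$ depends only on $L$.

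Put $t=f(n_s)+1$, and let $R$ be this reduction followed by the compression. Then $R$ takes fewer than $2^t$ values, and its value determines whether all $x_j$ belong to $L$.

Let $U$ be a nonempty subset of $L\cap\{0,1\}^s$. Some value $y$ has at least $(|U|/2)^t$ preimages in $U^t$. At least half of the strings of $U$ must occur in these preimages. Start with $U=L\cap\{0,1\}^s$, record such a value $y$, remove the strings that occur in its preimages, and repeat. After at most $s+1$ rounds, $U$ is empty.

Now a string $x$ of length $s$ belongs to $L$ if and only if it occurs in a tuple that $R$ maps to a recorded value. A nondeterministic circuit can guess this tuple and evaluate $R$. For large $s$, this gives circuits for $L$ of size
$$\bigl(s\,(f(n_s)+1)\bigr)^{O(c)},$$
where the constant in the exponent is absolute.

If $f$ is polynomial, take $L$ to be the language of true quantified Boolean formulas. It is PSPACE-complete and decidable in linear space, so $\mathsf{PSPACE}\subseteq\mathsf{NP}/\mathrm{poly}$.

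For statement 2, take $L$ and $\delta$ from (H). If $f(n)=2^{o(n)}$, the circuits have size $2^{o(s)}$, a contradiction. If $f(n)=O(\Delta^{\gamma rn/c})$ in setting (A), then $f(n_s)=O(2^{\gamma C's/c})$. The circuits then have size $s^{O(c)}2^{O(\gamma C's)}$. This contradicts (H) once $\gamma$ is small in terms of $C'$ and $\delta$.

*Statements 3 and 4.* Encode each clause of a CNF formula with $k$ variables by $2k$ bits that indicate its literals. A machine can try all assignments in space $O(k)$. Theorem 2 thus gives a polynomial-time reduction from CNF-SAT with $n=O(k)$, which proves WK[1]-hardness. In setting (A), it also gives $\Delta^{\gamma rn}=O(2^{\gamma C''k})$ for an absolute constant $C''$. For small $\gamma$, an algorithm as in statement 4 would contradict ETH.

All YES-instances produced by Theorem 2 have sequential plans, so the same proofs apply to the sequential problem. ∎

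## C Omitted proofs in Section 6

### Proof of Lemma 5

Let $[\mathcal Q_0,\dots,\mathcal Q_\ell]$ be a plan. We may assume $\ell\ge1$. Put $\mu=n+2$.

*Clocks.* For a vector of clocks $t\in[0,\mu\ell+1]^n$, let $\theta(t)$ be the least number in $[0,n]$ such that no $t_i+\theta(t)$ is divisible by $\mu$. It exists because each agent excludes at most one value. Define
$$\sigma_i(t)=\Bigl\lfloor\frac{t_i+\theta(t)}{\mu}\Bigr\rfloor\in[0,\ell],\qquad X(t)[i]=\mathcal Q_{\sigma_i(t)}[i].$$
This rounding has two properties.

* **(R1)** If $\|t-t'\|_\infty\le1$, then $|\sigma_i(t)-\sigma_i(t')|\le1$. Indeed, the numerators differ by less than $\mu$.
* **(R2)** If $\sigma_j(t)<\sigma_i(t)$, then $t_j\le t_i-2$. Indeed, $t_j=t_i-1$ would make $t_i+\theta(t)$ divisible by $\mu$.

*Colors.* For $\tau\in[0,n\ell]$, define the limits
$$c_i(\tau)=\min\{\ell,\max\{0,\tau-(i-1)\ell\}\}.$$
For each $\tau$, at most one agent has $0<c_i(\tau)<\ell$. Call that agent *active*.

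At a point $(t,\tau)$, agent $i$ *overshoots* if $t_i>\mu c_i(\tau)$. It *collides* if some $j$ satisfies $\sigma_j(t)<\sigma_i(t)$ and $\mathrm{dist}(X(t)[i],X(t)[j])\le r$. Color the point by the least $i$ that overshoots or collides, and by 0 if there is none.

At a point of color 0, the configuration $X(t)$ is distance-$r$ independent. Agents with equal values of $\sigma$ are separated in the given plan, and the other pairs are separated because no agent collides.

*A path of simplices.* Give the box spanned by all points $(t,\tau)$ its standard triangulation. Its simplices are the sets of corners of a unit cube that form a chain in the coordinatewise order. Call an $n$-simplex *complete* if it has all the colors $0,\dots,n$.

Every $(n+1)$-simplex has zero or two complete facets. Join two complete simplices if they are facets of a common $(n+1)$-simplex. In the resulting graph, simplices on the boundary of the box have degree 1, and all others have degree 2. We examine the boundary.

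* On a face $t_i=0$, agent $i$ does not overshoot, and it does not collide by (R2). Color $i$ is missing.
* On a face $t_i=\mu\ell+1$, agent $i$ overshoots. Color 0 is missing.
* On the face $\tau=0$, the color is the least $i$ with $t_i>0$, and only the origin has color 0. There is exactly one complete simplex. It starts at the origin and raises the coordinates in the order $n,n-1,\dots,1$.

The path that starts at this last simplex must therefore end on the face $\tau=n\ell$.

From each simplex of the path, take the vertex $(t,\tau)$ of color 0 and the configuration $X(t)$. The first configuration is $\mathcal Q_0$. Successive vertices lie in a common unit cube, so by (R1) each agent waits or crosses one edge.

*Remote clusters.* Fix a simplex of the path, with vertex $(t,\tau)$ of color 0. For an agent $i$, let $(t',\tau')$ be its vertex of color $i$. The vector $t'-t$ lies in $\{0,1\}^n$ or in $\{0,-1\}^n$. One of two cases applies.

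1. *Agent $i$ collides with some $j$ at $(t',\tau')$.* By (R2), we have $t'_j\le t'_i-2$, so $t_j<t_i$. By (R1), we have $\mathrm{dist}(X(t)[i],X(t)[j])\le r+2$.
2. *Agent $i$ overshoots at $(t',\tau')$.* Then $\mu(c_i(\tau)-1)\le\mu c_i(\tau')\le t_i\le\mu c_i(\tau)$. So $X(t)[i]$ is within distance 1 of $\mathcal Q_{c_i(\tau)}[i]$, which lies in $S\cup T$ unless $i$ is active at $\tau$.

In a remote cluster of $X(t)$, take an agent with the least clock. Case 1 would put an agent with a smaller clock in the same cluster. So case 2 applies, and the agent is active. Hence there is at most one remote cluster.

Finally, in the last simplex all limits equal $\ell$. An agent with the least clock overall falls under case 2, so its clock is at least $\mu\ell$. Thus $\sigma_i(t)=\ell$ for all $i$, and the last configuration is $\mathcal Q_\ell$. ∎

### Proof of Theorem 4

The search is correct by Lemma 5. We count the sets $\mathcal Q$ that it can visit.

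Choose a vertex $z$ in the remote cluster of $\mathcal Q$, or in $S$ if there is none. The auxiliary graph has a spanning forest with roots $S\cup T\cup\{z\}$. This forest has at most $3n$ vertices, of which at most $n$ are not roots. Every vertex has fewer than $\beta=\Delta^{r+3}$ possible children.

List the vertices of the forest in breadth-first order, breaking ties by a fixed order on $V$. Given $z$, the forest is determined by choosing at most $n$ of the $3n\beta$ child slots. The set $\mathcal Q$ is then determined by choosing which roots it contains. The number of sets is therefore at most
$$|V|\cdot(3e\beta)^n\cdot2^{2n+1}=\Delta^{O(rn)}|V|.$$
This bounds the makespan. Each set has at most $(\Delta+1)^n$ successors, and each successor can be tested in time polynomial in $n$ and $\beta$. Storing the visited sets in a search tree gives running time $O(\Delta^{\alpha rn}|V|\log|V|)$ for an absolute constant $\alpha$.

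For the kernel, return the instance unchanged if $|V|\le\Delta^{3\alpha rn/c}$. Otherwise the search takes time $O(|V|^{1+c/3}\log|V|)$, which is $O(|V|^c)$ since $c\ge2$. According to its answer, return a YES-instance with one vertex or the fixed NO-instance from the proof of Theorem 2. ∎
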